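\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{The Best Test Distribution for Probably Approximately Correct Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the probably approximately correct (PAC) view of group testing, the pools are independent samples from a distribution that the experimenter may choose. We ask which distribution is best among all distributions on subsets of the $n$ items, with arbitrary correlations allowed. For the column matching (CoMa) algorithm, we determine the optimal number of tests up to a factor $1+o(1)$ for every number $k=o(n)$ of defectives, every tolerance of $o(n)$ false positives, and every failure probability bounded away from one. A suitably tuned Bernoulli distribution attains the optimum. When $k$ grows polynomially and the tolerance and confidence are fixed, we locate the optimum to within $o(k)$ tests. We also find the first-order optimum for the definite defectives algorithm in a wide range of parameters. Finally, we show that no distribution improves on the Bernoulli capacity for exact recovery, whatever the decoder.
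\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{roup} testing~\cite{Dorfman} locates a set $\cK$ of $k$ defectives among $n$ items by testing \emph{pools} of items. A test is positive if its pool meets $\cK$, and negative otherwise. In the non-adaptive setting, all $m$ pools are selected before any outcome is seen. Two simple decoders are in common use~\cite{Chan,ABJ}.
\begin{enumerate}
\item Column matching (CoMa, also known as COMP or CBP) clears the items that occur in a negative pool and reports all the others. Its errors are false positives.
\item Definite defectives (DD) reports an item if it is the only uncleared member of some pool. Its errors are false negatives.
\end{enumerate}

Bharadwaja and Murthy~\cite{BM} treat these decoders as PAC learners whose examples are pools drawn i.i.d.\ from a distribution $\cD$. They bound the number of tests that keeps the errors within a tolerance with confidence $1-\delta$. They also stress a difference from ordinary PAC learning: here $\cD$ is \emph{choosable}. They use this freedom within two one-parameter families. One is the Bernoulli distribution $\cB(p)$, which includes each item independently with probability $p$. The other samples a fixed number of items with replacement. In this paper, we determine what the unrestricted choice of $\cD$ can achieve.

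\subsection{Prior Work}

Exact recovery under $\cB(p)$ is well understood when $k=\Theta(n^\beta)$, $0<\beta<1$. To first order, CoMa succeeds with $ek\log n$ tests~\cite{Chan}, and DD with $ek\max\{\log k,\log(n/k)\}$ tests~\cite{ABJ}.\footnote{All logarithms are natural.} Aldridge~\cite{Ald} showed that no value of $p$ improves the CoMa bound. He also matched the achievability result of Scarlett and Cevher~\cite{SC16} for the optimal decoder. Converses for DD appear in~\cite{Ald2,SJ}. All these converses assume independent matrix entries.

For approximate recovery under $\cB(p)$, Yu, Daly and Johnson~\cite{YDJ} approximate the law of the number of false positives of CoMa by a negative binomial law, and note its Poisson limit. D'yachkov et al.~\cite{DVPS} derive random coding error exponents for fixed $k$ and a fixed number of false positives, using columns of constant weight. Noonan and Zhigljavsky~\cite{NZ} allow i.i.d.\ pools from a general distribution, give sufficiency bounds, and evaluate them for symmetric distributions.

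The converses known to apply to every $\cD$ are those that hold for every test matrix. These include the counting bound, the threshold $\max\{k\log k/\log^2 2,\ k\log(n/k)/\log 2\}$ for exact recovery~\cite{CGHL}, and the one-sided recovery bounds of McMorrow and Scarlett~\cite{MS}. Their constants are at most $1/\log^2 2\approx2.08$. No bound of this kind can reach $e\approx2.72$, because matrices with near-constant column weight let CoMa and DD succeed with $1/\log^2 2$ in place of $e$~\cite{JAS}. The rows of those matrices are dependent.

\subsection{Correlated Test Distributions}

Correlation within a pool might be expected to help. CoMa is a coupon collector whose negative pools must cover the non-defectives. With uniformly random batches of size $n/k$, covering $n$ coupons takes about $k\log n$ draws. With batches drawn from a fixed partition, it takes about $k\log k$ draws. See Berend and Sher~\cite{BS} on the suboptimality of uniform batches, and Zderzhikov and Shabanov~\cite{ZS} on the optimality of partitions. A general $\cD$ could, for example, sample the rows of a carefully built combinatorial design.

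A lower bound on the \emph{expected} number of false positives, of the kind proved by M\'ezard and Toninelli~\cite{MT}, does not exclude such gains. Correlations could concentrate the errors on an event of probability below $\delta$, which a PAC guarantee ignores.

\subsection{Motivation and Contributions}

We are not aware of earlier work that identifies the optimum over all $\cD$, even for exact recovery. Our contributions are as follows.
\begin{enumerate}
\item For CoMa with at most $g$ false positives, the optimal number of tests is asymptotic to
\[
\min_{0<\rho\le (g+1)/k}\ \frac{\rho k\log\frac{n}{g+1}+\log\frac1\delta}{-\log\left(1-\rho(1+\rho)^{-1-1/\rho}\right)}
\]
(Theorem~\ref{thm:coma}). Here $k$ may be bounded or growing, and $\delta$ may tend to zero at any speed. The bound in~\cite{BM} corresponds to $\rho=(g+1)/k$. We identify when it is optimal and improve it otherwise.
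\item For $k=\Theta(n^\beta)$ and fixed $g$ and $\delta$, the optimum is $ek\log(n/\lambda)+o(k)$, where $\PP(\Poi(\lambda)>g)=\delta$ (Theorem~\ref{thm:window}). So correlations do not help even in the second-order term.
\item For DD with at most $d=o(k)$ false negatives, the optimum is asymptotic to
\[
ek\max\left\{\log\frac nk,\ \log\frac{k}{d+1}+\frac{\log(1/\delta)}{d+1}\right\}.
\]
Theorem~\ref{thm:dd} also covers $d$ proportional to $k$ when $\log(1/\delta)=o(k)$.
\item Aldridge's converse for arbitrary decoders extends from $\cB(p)$ to every $\cD$ (Corollary~\ref{cor:any}).
\end{enumerate}

The proofs adapt several classical ideas. A decoder that reads only negative pools resembles a receiver on the Poisson channel, whose capacity also involves the constant $1/e$ and whose error exponent was found by Wyner~\cite{Wyner}. We use Gallager's parameter $\rho$~\cite{Gallager} for achievability, and analogues of the sphere-packing and straight-line bounds~\cite{SGB} for the converse. The ingredients specific to our problem are Kraft-type inequalities valid for every $\cD$, and a comparison between defective sets of different sizes.

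\section{PAC Group Testing with a Choosable Distribution}

\subsection{The Model}

Let $\cD$ be a distribution on the subsets of $[n]=\{1,\dots,n\}$, and let the pools $A_1,\dots,A_m$ be i.i.d.\ with law $\cD$. The defective set $\cK$ is a uniformly random $k$-subset, independent of the pools. For any $K\subseteq[n]$, define
\[
\cl(K)=[n]\setminus\bigcup\{A_i:\ i\le m,\ A_i\cap K=\emptyset\}.
\]
This is the output of CoMa when the defective set is $K$. It contains $K$ and is increasing in $K$. The items of $\cl(K)\setminus K$ are \emph{hidden}, and $G(K)$ is their number. DD \emph{certifies} $x$ if $A_i\cap\cl(K)=\{x\}$ for some $i$, which forces $A_i\cap K=\{x\}$. Let $D(K)$ be the number of uncertified items of $K$. Write $G=G(\cK)$ and $D=D(\cK)$. Adding pools never increases either quantity.

We define
\begin{align*}
m^*_{\rm CoMa}&=\min\{m:\ \PP(G>g)\le\delta\text{ for some }\cD\},\\
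m^*_{\rm DD}&=\min\{m:\ \PP(D>d)\le\delta\text{ for some }\cD\}.
\end{align*}
In~\cite{BM}, the tolerances $g$ and $d$ are computed from a bound $\epsilon$ on the prediction error for a fresh pool. We compare distributions at the same $g$ or $d$, since a degenerate $\cD$ makes prediction trivial.

Our lower bounds hold on average over $\cK$, so they also hold for the worst defective set. By averaging, they persist if $\cD$ is itself chosen at random. Limits are taken as $n\to\infty$, and all parameters, including $\cD$, may depend on $n$. Throughout, $0<\delta\le\delta_0$ for a constant $\delta_0<1$, and
\[
\Delta=\log(1/\delta).
\]

\subsection{Three Properties of Every Test Distribution}

For $J\subseteq K$, say that $J$ is \emph{masked} in $K$ if no pool satisfies $\emptyset\ne A_i\cap K\subseteq J$. An item $x$ is masked if $\{x\}$ is. Put
\[
\tau(K,J)=\cD\{A:\emptyset\ne A\cap K\subseteq J\},\qquad \sigma_x(K)=\cD\{A:A\cap K=\{x\}\}.
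\]
Thus $\tau(K,J)$ is the PAC prediction error between the sets $K$ and $K\setminus J$. Part (a) of the next lemma is the familiar symmetry between disguised defectives and disguised non-defectives~\cite{MT,CGHL}. The other parts use the independence of the pools.\footnote{Proofs are collected in Sec.~\ref{sec:proofs}.}

\begin{lemma}\label{lem:mask}
Fix $J\subseteq K\subseteq[n]$.
\begin{enumerate}
\item[(a)] $J$ is masked in $K$ if and only if $J\subseteq\cl(K\setminus J)$. In that case, $\cl(K\setminus J)=\cl(K)$.
\item[(b)] If $f\ge0$ is non-increasing on the supersets of $K$, then
\[
\EE\big[\mathbf 1\{J\text{ masked in }K\}f(\cl(K))\big]\ge(1-\tau(K,J))^m\,\EE f(\cl(K)).
\]
\item[(c)] If the number of pools is $\Poi(t)$, then $J$ is masked with probability $e^{-t\tau(K,J)}$, independently of $\cl(K)$.
\end{enumerate}
\end{lemma}

The second lemma carries a converse from $t$ tests to any larger number of tests.

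\begin{lemma}\label{lem:line}
For each $k$-set $K$, let $\mathcal A_{K,1},\dots,\mathcal A_{K,N}$ be families of subsets of $[n]$. Let $P_m$ be the probability that some family $\mathcal A_{\cK,j}$ contains none of $A_1,\dots,A_m$. If $1\le t\le m$ and $\Lambda\ge\log N$, then
\[
\Lambda+\log\frac1{P_m}\le\frac mt\left(\Lambda+\log\frac1{P_t}\right).
\]
\end{lemma}

The third says that, once a few defectives are set aside, pools isolate a defective with probability at most about $1/e$.

\begin{lemma}\label{lem:reg}
There is an absolute constant $C$ such that the following holds for $k\ge2$ and $\xi=C(k^{-1/9}+k/n)$. Call a $k$-set $K$ \emph{regular} if it has a subset $K_0$ with
\[
|K_0|\ge(1-\xi)k,\qquad\sum_{x\in K_0}\sigma_x(K)\le\frac1e+\xi.
\]
For every $\cD$, the set $\cK$ is regular with probability at least $1-\xi$.
\end{lemma}

\section{The Optimal Distribution with False Positive Errors}

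In this section, $h=g+1$ and $L=\log(n/h)$.

\subsection{Arbitrary Tolerance and Confidence: The CoMa Algorithm}

We begin with a coupon collector bound in which $\cD$ has been reduced to a single number $r$, the probability of a negative test.

\begin{lemma}\label{lem:coupon}
Let $k+g<n$ and $R=k\log(n/(k+g))$. For every $\cD$, $m$ and $c>0$,
\[
\PP(G>g)\ge(1-e^{-c})\inf_{0<r\le1}\PP\big(\Bin(m,r)\log(1/r)\le R-c\big).
\]
\end{lemma}

The binomial tail is governed by the function
\begin{equation}\label{eq:E}
E(\rho)=\max_{0\le r\le1}\ -\log(1-r+r^{1+\rho})=-\log\left(1-\rho(1+\rho)^{-1-1/\rho}\right),
\end{equation}
with $E(0)=0$. Differentiation shows that the maximum is attained at $r=(1+\rho)^{-1/\rho}$.

\begin{lemma}\label{lem:E}
The function $E$ is concave with $E'>0$, and $E(\rho)/\rho\to1/e$ as $\rho\downarrow0$.
\end{lemma}

\begin{theorem}\label{thm:coma}
(a) Let $0<\rho\le h/k$ and $p_\rho=1-(1+\rho)^{-1/(\rho k)}$. Under $\cB(p_\rho)$, every $k$-set $K$ satisfies $\PP(G(K)>g)\le\delta$ whenever
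\[
m\ge\frac{\rho k(L+1)+\Delta}{E(\rho)}.
\]
(b) If $k\ge1$, $g\ge0$ and $k+g=o(n)$, then
\begin{equation}\label{eq:M}
m^*_{\rm CoMa}=(1+o(1))M,\qquad M=\min_{0<\rho\le h/k}\frac{\rho kL+\Delta}{E(\rho)}.
\end{equation}
\end{theorem}

\subsubsection{Optimum Bernoulli Parameter}
At $\rho=h/k$, we get $p_\rho=1-(k/(k+h))^{1/h}$, which is the parameter $p_{\rm opt}$ of~\cite{BM}. With this parameter, the bound of~\cite[Thm.~1]{BM} is $(1+o(1))(hL+\Delta)/E(h/k)$. The derivative of the ratio in~\eqref{eq:M} has the sign of $kL\psi(\rho)-\Delta$, where
\[
\psi(\rho)=E(\rho)/E'(\rho)-\rho .
\]
By concavity of $E$, the function $\psi$ is non-decreasing. So if $\Delta\ge kL\psi(h/k)$, the bound of~\cite{BM} is optimal to first order among all distributions. At lower confidence, one should instead solve $\psi(\rho)=\Delta/(kL)$ and use the larger pools given by $p_\rho$.

\subsubsection{Order-Wise Analysis of~\eqref{eq:M}}
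If $h=o(k)$, Lemma~\ref{lem:E} gives $M\sim ek(L+\Delta/h)$, and the bound of~\cite{BM} is first-order optimal for all $\delta$. If $h=\Omega(k)$ and $\Delta=o(kL)$, then $M\sim ekL$, which improves that bound by a factor bounded away from one. In particular, exact recovery at fixed confidence takes $(1+o(1))ek\log n$ tests for every $k=o(n)$, including $k=1$.

\subsection{Fixed Tolerance and Confidence: The Second-Order Term}

For fixed $g$ and $\delta$, these parameters disappear from the leading term. The next theorem finds the term in which they enter.

\begin{theorem}\label{thm:window}
Fix $\beta\in(0,1)$, $\lambda>0$ and an integer $g\ge0$. If $k=\Theta(n^\beta)$ and $m=ek\log(n/\lambda)+o(k)$, then
\[
\sup_{\cD}\PP(G\le g)\longrightarrow\PP(\Poi(\lambda)\le g),
\]
and $\cB(1/k)$ attains the limit. Consequently, for fixed $\delta$,
\[
m^*_{\rm CoMa}=ek\log(n/\lambda)+o(k),\qquad\text{where }\ \PP(\Poi(\lambda)>g)=\delta.
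\]
\end{theorem}

Hence no distribution can gain confidence by making the false positives arrive in clusters.

\section{The Optimal Distribution with False Negative Errors}

In this section, $h=d+1\le k$.

\subsection{The DD Algorithm}

The sufficiency bound in~\cite[Thm.~3]{BM} contains a tuning parameter whose admissible values are found numerically. The following variant of that argument is valid for every choice of its parameter $j$.

\begin{lemma}\label{lem:ddup}
Under $\cB(p)$, for every $k$-set $K$ and every integer $j\ge1$,
\[
\PP(D(K)>d)\le\binom{n-k}{j}\big(1-(1-p)^k+(1-p)^{k+j}\big)^m+\binom kh\big(1-hp(1-p)^{k+j-2}\big)^m.
\]
\end{lemma}

For the converse, it is not enough to know that many items are hidden, since a correlated design might keep them out of the certifying pools. The next lemma limits what any such design can do.

\begin{lemma}\label{lem:ddlow}
For every $\cD$ and $0<s<1$, the expected number of certified items $x\in\cK$ with $\sigma_x(\cK)\le s$ is at most
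\[
\frac{km}{n-k+1}(1-s)^{-m}.
\]
\end{lemma}

\begin{theorem}\label{thm:dd}
Suppose that $k\to\infty$, $k=o(n)$, $\limsup d/k<1$ and $\min\{d,\Delta\}=o(k)$. Then
\begin{equation}\label{eq:dd}
m^*_{\rm DD}=(1+o(1))M',\qquad M'=e\max\left\{(k-d)\log\frac nk,\ \ k\log\frac kh+\frac{k\Delta}{h}\right\}.
\end{equation}
If $d=o(k)$, then $\cB(1/k)$ attains this value.
\end{theorem}

\subsubsection{Order-Wise Analysis of~\eqref{eq:dd}}
For $d=o(k)$, confidence costs nothing to first order until $\Delta$ reaches $h\log(nh/k^2)$. Beyond that point, each unit of $\Delta$ costs $ek/h$ tests. The order-wise approximation that follows~\cite[Thm.~3]{BM} has a slope smaller by the factor $\log(n/k)$, so it cannot be used in the latter range. For $d$ proportional to $k$, the optimum is attained by leaving some items untested, a device of Scarlett and Cevher~\cite{SC17}, and using Bernoulli pools on the rest.

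\subsection{Exact Recovery with an Arbitrary Decoder}

Let $H$ denote the binary entropy in nats.

\begin{cor}\label{cor:any}
Let $k=\Theta(n^\beta)$ with $0<\beta<1$. Suppose that some decoder, which may know $k$ and $\cD$, recovers $\cK$ from $m$ i.i.d.\ pools with probability $1-o(1)$. Then $m\ge(1-o(1))T^*$, where
\[
T^*=\min_{0<r<1}\max\left\{\frac{k\log k}{r\log(1/r)},\ \frac{k\log(n/k)}{H(r)}\right\}.
\]
\end{cor}

This is the threshold for Bernoulli pools~\cite{SC16,Ald}, so the bound is tight. For $\beta>1/3$, it exceeds the threshold for general matrices~\cite{CGHL} by a constant factor.

\section{Proofs of Theorems and Lemmas}\label{sec:proofs}

It suffices to prove each asymptotic claim along a further subsequence of an arbitrary subsequence. We may therefore assume that ratios such as $h/k$ converge in $[0,\infty]$. Below, $\eta>0$ is an arbitrarily small constant, and asymptotic inequalities are asserted for large $n$.

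\begin{proof}[Proof of Lemma~\ref{lem:mask}]
A pool satisfies $\emptyset\ne A\cap K\subseteq J$ exactly when it avoids $K\setminus J$ and meets $J$. Call such a pool \emph{separating}. This gives the equivalence in (a). If there is no separating pool, then $K$ and $K\setminus J$ have the same negative pools, and hence the same closure.

For (b), we may assume $\tau(K,J)<1$. Redraw each separating pool until it is not separating. The new sample has the law of the old one conditioned on $J$ being masked. Only pools that are positive for $K$ were replaced, so $\cl(K)$ can only shrink. Thus the conditional mean of $f(\cl(K))$ is at least its unconditional mean. Multiplying by the probability $(1-\tau(K,J))^m$ of the condition gives (b).

For (c), the separating pools and the pools avoiding $K$ are disjoint classes, so they form independent Poisson processes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
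Put $a_j(K)=1-\cD(\mathcal A_{K,j})$. Let $w_j(K)$ be the probability that $j$ is the least index for which $\mathcal A_{K,j}$ contains none of the first $t$ pools. Then $w_j\le a_j^t$ and $P_t=\EE\sum_jw_j(\cK)$. The remaining pools all miss family $j$ with probability $a_j^{m-t}\ge w_j^{(m-t)/t}$. By Jensen's inequality,
\[
P_m\ge\EE\sum_{j=1}^N w_j(\cK)^{m/t}\ge N(P_t/N)^{m/t}.
\]
This is the claim for $\Lambda=\log N$. It persists for larger $\Lambda$ because $m/t\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For a fixed set $A$ of size $a\ge1$, put $y=(k-1)(a-1)/(n-1)$. Summing over the possible common element of $A$ and $\cK$ gives
\begin{equation}\label{eq:one}
\PP(|A\cap\cK|=1)\le\frac{ka}{n}e^{-y}\le\left(\frac kn+\frac{k}{k-1}y\right)e^{-y}\le\frac1e+O\left(\frac1k+\frac kn\right).
\end{equation}
Let $\omega=k^{1/9}$, and call $A$ \emph{small} if $a\le\omega n/k$. Otherwise, $y\ge(\omega-1)/2$, and the probability in~\eqref{eq:one} is at most $(1+2y)e^{-y}=O(\omega^{-2})$.

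Let $V$ be the set of items $x$ with $\cD\{A\text{ small},\,x\in A\}>\omega^3/k$. These probabilities sum over all items to at most $\omega n/k$, so $|V|\le n/\omega^2$. Take $K_0=K\setminus V$. Then $\sum_{x\in K_0}\sigma_x(K)\le f_1(K)+f_2(K)$, where
\[
f_1(K)=\cD\{A\text{ small},\ |(A\setminus V)\cap K|=1\},\qquad f_2(K)=\cD\{A\text{ not small},\ |A\cap K|=1\}.
\]
By Markov's inequality, $|\cK\cap V|\le k/\omega$ and $f_2(\cK)\le1/\omega$, except with probability $O(1/\omega)$.

Applying~\eqref{eq:one} to $A\setminus V$ gives $\EE f_1(\cK)\le1/e+O(1/k+k/n)$. Exchanging one element of $K$ changes $f_1$ by at most $2\omega^3/k$. Reveal the elements of $\cK$ one at a time, in random order. The completions for two values of the next element are coupled by transposing these values, and then differ by at most one exchange. So the Doob martingale of $f_1(\cK)$ has $k$ increments bounded by $2\omega^3/k$, and its variance is at most $4\omega^6/k=4\omega^{-3}$. By Chebyshev's inequality, $f_1(\cK)\le\EE f_1(\cK)+1/\omega$ except with probability $4/\omega$. Combining the three estimates proves the lemma.
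\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupon}]
Put $r(K)=\cD\{A:A\cap K=\emptyset\}$. If $r(K)=0$, then $G(K)>g$ almost surely. Otherwise, extend the pools to an infinite i.i.d.\ sequence. Given $\cK=K$, its successive negative pools are i.i.d., with probabilities $\cD(A)/r(K)$ on the sets avoiding $K$. They are independent of the number $B\sim\Bin(m,r(K))$ of negative pools among the first $m$. Let $T\le\infty$ be the number of negative pools needed to leave at most $k+g$ items uncovered. Then $G>g$ exactly when $B<T$.

Let $\mathcal W$ consist of the finite sequences $w=(Z_1,\dots,Z_b)$ of subsets of $[n]$ that leave at most $k+g$ items uncovered, while no proper prefix does. Write $U_w$ for the uncovered set and $\cD(w)=\prod_i\cD(Z_i)$. Since $\mathcal W$ is prefix-free, $\sum_{w\in\mathcal W}\cD(w)\le1$. For $r(K)>0$,
\[
\EE\big[r(K)^T\mathbf 1\{T<\infty\}\mid\cK=K\big]=\sum_{w\in\mathcal W:\ K\subseteq U_w}\cD(w).
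\]
Each $U_w$ contains $\cK$ with probability at most $\binom{k+g}{k}/\binom nk\le e^{-R}$. So the right side has average at most $e^{-R}$ over $K$. By Markov's inequality, the event
\[
\mathcal E=\{r(\cK)>0,\ T<\infty,\ T\log(1/r(\cK))\le R-c\}
\]
has probability at most $e^{-c}$. If $r(\cK)>0$, $\mathcal E$ fails and $B\log(1/r(\cK))\le R-c$, then $B<T$. The conditional independence of $B$ and $T$ now gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
The limit follows from~\eqref{eq:E}. Put $\nu=\log(1+\rho)/\rho$ and $u=e^{-\nu}\rho/(1+\rho)$, so that $E=-\log(1-u)$. Differentiation gives
\[
E'=\frac{u}{1-u}\cdot\frac\nu\rho>0,\qquad\rho\,(\log E')'=\frac{\nu}{1-u}+\frac1{(1+\rho)\nu}-2.
\]
We use the standard inequalities $1/(1+\rho)\le\nu\le1/\sqrt{1+\rho}$. The first gives $1/((1+\rho)\nu)\le1$. The second gives $\rho/(1+\rho)\le1-\nu^2$, so $u\le(1-\nu^2)/(1+\nu)=1-\nu$ and $\nu/(1-u)\le1$. Hence $E''\le0$.
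\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coma}]
(a) Write $p=p_\rho$ and $r=(1-p)^k=(1+\rho)^{-1/\rho}$. Let $B\sim\Bin(m,r)$ count the negative pools, and put $z=(en/h)(1-p)^B$. Given $B$, we have $G(K)\sim\Bin(n-k,(1-p)^B)$. Since $\rho k\le h$,
\[
\PP(G(K)\ge h\mid B)\le\min\{1,z^h\}\le z^{\rho k}=e^{\rho k(L+1)}r^{\rho B}.
\]
The expectation of the right side is $\exp(\rho k(L+1)-mE(\rho))\le\delta$.

(b) We have $L\to\infty$, and $M\ge ekL$ by Lemma~\ref{lem:E}. So (a) gives the upper bound. For the converse, take any $\cD$, let $P_t$ denote $\PP(G>g)$ with $t$ pools, and set $m=\lfloor(1-\eta)M\rfloor$. We must show that $P_m>\delta$. By the definition of $M$,
\begin{equation}\label{eq:budget}
mE(\rho)\le(1-\eta)(\rho kL+\Delta)\qquad\text{for }0\le\rho\le\rho_0:=h/k.
\end{equation}

\emph{Case 1: $\rho_0\to0$.} Suppose that $P_m\le\delta$. Let $J$ be a uniform $h$-subset of $\cK$, put $\cK'=\cK\setminus J$, and let
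\[
Q=\PP(J\text{ is masked in }\cK,\ G(\cK)\le g).
\]
We bound $Q$ from both sides. By Lemma~\ref{lem:mask}(a), this event requires $J\subseteq\cl(\cK')$ and $h\le G(\cK')<2h$. Condition on $\cK'$ and the pools, and assume the latter inequalities. The set $J$ is then uniform among the $h$-subsets of the $n-k+h$ items outside $\cK'$. At most $4^h$ of these subsets lie in $\cl(\cK')$. On the other hand, $\binom{n-k}{h}$ of them avoid a fixed set of $h$ hidden items. For each such choice, those items remain hidden for $\cK$, so $G(\cK)>g$. Therefore,
\begin{equation}\label{eq:Qup}
\binom{n-k}{h}Q\le4^hP_m.
\end{equation}

Next, condition on $\cK=K$ for a regular $K$, and write $k_0=|K_0|$. The event $J\subseteq K_0$ has probability at least $((k_0-h)/k)^h\ge2^{-h}$. Given this event, $J$ contains a specified item of $K_0$ with probability $h/k_0$, and any specified pair with probability at most $(h/k_0)^2$. Splitting the pools according to whether $|A\cap K|=1$ or $|A\cap K|\ge2$, we get
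\[
\EE[\tau(K,J)\mid J\subseteq K_0]\le\frac h{k_0}\left(\frac1e+\xi\right)+\frac{h^2}{k_0^2}=(1+o(1))\frac{h}{ek}.
\]
Apply Lemma~\ref{lem:mask}(b) with $f(U)=\mathbf 1\{|U|\le k+g\}$, then Jensen's inequality over $J$, and then Lemma~\ref{lem:reg}. This gives
\begin{equation}\label{eq:Qlow}
Q\ge2^{-h}e^{-(1+o(1))mh/(ek)}(1-\delta_0-\xi).
\end{equation}
Since $E(\rho_0)\sim h/(ek)$, inequalities \eqref{eq:budget}--\eqref{eq:Qlow} yield
\[
\log(1/P_m)\le(1-\eta+o(1))(hL+\Delta)-hL+O(h)<\Delta,
\]
which is a contradiction.

In the remaining cases, $\rho_0\ge\kappa$ for a constant $\kappa>0$. Then $R=k\log(n/(k+g))\sim kL\to\infty$. We apply Lemma~\ref{lem:coupon} with $c=\sqrt R$.

\emph{Case 2: $\rho_0\ge\kappa$ and $\Delta=o(kL)$.} Taking $\rho=\sqrt{\Delta/(kL)}$ in~\eqref{eq:budget} gives $m\le(1-\eta+o(1))eR$. For every $r$, the variable $\Bin(m,r)\log(1/r)$ has mean at most $m/e$ and variance at most $mr\log^2r\le m$. Chebyshev's inequality and Lemma~\ref{lem:coupon} give $P_m\to1$.

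\emph{Case 3: $\rho_0\ge\kappa$ and $\Delta=\Omega(kL)$.} Taking $\rho=\kappa$ in~\eqref{eq:budget} gives $m=O(\Delta)$. Put $R_1=R-2\sqrt R\sim kL$. We claim that, for any integers $t\to\infty$,
\begin{equation}\label{eq:sp}
\log(1/P_t)\le\Phi(t)+o(t),\qquad\Phi(t):=\sup_{\rho\ge0}\{tE(\rho)-\rho R_1\}\ge0.
\end{equation}
To prove this, let $B\sim\Bin(t,r)$. We bound $\PP(B\log(1/r)\le R-\sqrt R)$ from below, uniformly in $r$. For $r=1$, it equals one. If $\log(1/r)>\sqrt R$, it is at least $(1-r)^t=e^{-o(t)}$. Otherwise, let $b=\lfloor(R-\sqrt R)/\log(1/r)\rfloor$. The probability is then $\PP(B\le b)$, and $b\log(1/r)\ge R_1>0$. If $b\ge tr$, then $\PP(B\le b)\ge1/2$. If $b<tr$, choose $\rho>0$ with $r^{1+\rho}/(1-r+r^{1+\rho})=b/t$. Since $b$ is a mode of $\Bin(t,b/t)$,
\[
\PP(B=b)=\PP(\Bin(t,b/t)=b)\,(1-r+r^{1+\rho})^t\,r^{-\rho b}\ge\frac{e^{-tE(\rho)+\rho R_1}}{t+1}.
\]
Lemma~\ref{lem:coupon} now gives~\eqref{eq:sp}.

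Let $t_0=R_1/E'(\rho_0)\ge eR_1$. If $m\le t_0$, concavity shows that the supremum defining $\Phi(m)$ is attained in $[0,\rho_0]$. Then~\eqref{eq:budget} gives $\Phi(m)\le(1-\eta)\Delta$. As $m=O(\Delta)$, inequality~\eqref{eq:sp} gives $P_m>\delta$.

If $m>t_0$, put $t=\lfloor t_0\rfloor$ and $\Lambda=h(L+1)\ge\log\binom{n-k}{h}$. By concavity,
\[
\Phi(t)\le\Phi(t_0)=t_0E(\rho_0)-\rho_0R_1,\qquad\rho_0R_1\le t_0E(\rho_0).
\]
Also, $\Lambda\sim\rho_0R_1$ and $E(\rho_0)\ge E(\kappa)>0$. Hence~\eqref{eq:sp} gives $\Lambda+\log(1/P_t)\le(1+o(1))tE(\rho_0)$. Apply Lemma~\ref{lem:line} to the families $\{A:A\cap K=\emptyset,\ A\cap J\ne\emptyset\}$, indexed by the $h$-sets $J$ disjoint from $K$. Together with~\eqref{eq:budget}, it gives
\[
\Lambda+\log(1/P_m)\le(1+o(1))mE(\rho_0)<hL+\Delta.
\]
Since $\Lambda\ge hL$, we again have $P_m>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
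Under $\cB(1/k)$, the number $B$ of negative pools has mean $k\log(n/\lambda)+o(k)$ and standard deviation $o(k)$. So $(n-k)(1-1/k)^B\to\lambda$ in probability. As $G$ is binomial given $B$, it converges in law to $\Poi(\lambda)$.

For the converse, take any $\cD$ and use a $\Poi(t)$ number of pools, where $t=m+m^{2/3}=m+o(k)$. There are at least $m$ pools with probability $1-o(1)$, so it suffices to bound $\PP(G\le g)$ in this model. Let $x_1,\dots,x_n$ be a uniformly random ordering of the items. Put $\cK_j=\{x_1,\dots,x_j\}$, $G_j=G(\cK_j)$ and $w=\lfloor\sqrt k\rfloor$, and consider $k-w<j\le k$.

We compute in two ways the probability that $x_j$ is masked in $\cK_j$ and $G_j=i$. By Lemma~\ref{lem:mask}(a), this event says that $G_{j-1}=i+1$ and that $x_j$ is one of the items hidden for $\cK_{j-1}$. Alternatively, we can condition on $\cK_j$ and use Lemma~\ref{lem:mask}(c). Thus,
\begin{equation}\label{eq:ident}
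\frac{i+1}{n-j+1}\,\PP(G_{j-1}=i+1)=\EE\Big[\PP(G_j=i\mid\cK_j)\cdot\frac1j\sum_{x\in\cK_j}e^{-t\sigma_x(\cK_j)}\Big].
\end{equation}
Apply Lemma~\ref{lem:reg} with $j$ in place of $k$. For a regular $j$-set $K$, Jensen's inequality gives
\[
\frac1j\sum_{x\in K}e^{-t\sigma_x(K)}\ge(1-\xi)\exp\left(-\frac{t(1/e+\xi)}{(1-\xi)j}\right)=(1+o(1))\frac\lambda n,
\]
because $(\xi+w/k)\log n\to0$. So~\eqref{eq:ident} implies, uniformly in $j$,
\[
(i+1)\PP(G_{j-1}=i+1)\ge\lambda\PP(G_j=i)-o(1).
\]
Define $q_n(i)=w^{-1}\sum_{k-w<j\le k}\PP(G_j=i)$. Shifting the range of $j$ by one changes this average by at most $1/w$. Pass to a subsequence along which $q_n(i)\to q(i)$ for every $i$. Then
\[
(i+1)q(i+1)\ge\lambda q(i)\quad(i\ge0),\qquad\sum_iq(i)\le1.
\]
This is a one-sided form of the recursion that characterizes the Poisson law in the Stein--Chen method~\cite{Chen}. It says that $q(i)/\pi_i$ is non-decreasing, where $\pi_i=e^{-\lambda}\lambda^i/i!$. If $q(g)\le\pi_g$, then $q(i)\le\pi_i$ for all $i\le g$. Otherwise, $q(i)\ge\pi_i$ for all $i>g$. In both cases, $\sum_{i\le g}q(i)\le\sum_{i\le g}\pi_i$.

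Finally, if $G_j>g$, fix $g+1$ items hidden for $\cK_j$. They remain hidden for $\cK_k$ unless one of them is among $x_{j+1},\dots,x_k$. That has probability at most $w(g+1)/(n-k)=o(1)$. Hence $\PP(G_k\le g)\le\sum_{i\le g}q_n(i)+o(1)$, which proves the limit. The formula for $m^*_{\rm CoMa}$ follows because $\PP(\Poi(\lambda)>g)$ is continuous and strictly increasing in $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ddup}]
The first term is the union bound for $\PP(G(K)\ge j)$, as in~\cite{BM}. For the second, fix an $h$-set $I\subseteq K$, and put $r=(1-p)^k$ and $a=hp(1-p)^{k+j-2}$. Condition on the positions and contents of the $B$ negative pools, which determine $\cl(K)$. The other pools are independent, each conditioned to be positive. If $G(K)<j$, each of them certifies a member of $I$ with probability at least $a/(1-r)$. So the probability that $G(K)<j$ and no member of $I$ is certified is at most
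\[
\EE\big(1-a/(1-r)\big)^{m-B}=(1-a)^m.
\]
Summing over $I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ddlow}]
Let $f_x(U)=\cD\{A:A\cap U=\{x\}\}$. This function is non-increasing on the sets $U$ containing $x$, and $\sum_xf_x(U)\le1$ for every $U$. Let $\cl'$ denote the closure formed from $m-1$ pools. A certifying pool is positive, so deleting it does not change the closure. A union bound over its position shows that, for $x\in K$,
\[
\PP(x\text{ is certified}\mid\cK=K)\le m\,\EE f_x(\cl'(K)).
\]
If $\sigma_x(K)\le s$, then parts (b) and (a) of Lemma~\ref{lem:mask}, with $J=\{x\}$, bound the right side by
\[
m(1-s)^{-m}\,\EE f_x(\cl'(K\setminus\{x\})).
\]
Sum over all such pairs $(K,x)$, grouping them by $K\setminus\{x\}$. Each group contributes at most $m(1-s)^{-m}$. There are $\binom n{k-1}$ groups, and dividing by $\binom nk$ gives the bound.
\end{proof}

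\begin{proof}[Proof of Theorem~\ref{thm:dd}]
We may assume that either $h=o(k)$, or $d/k\to\alpha\in(0,1)$ and $\Delta=o(k)$. In the latter case, the first term in~\eqref{eq:dd} is the maximum.

\emph{Achievability for $h=o(k)$.} Let $p\sim1/k$ and $m\ge(1+\eta)M'$. Put $X=M'/(ek)$, so that $X\ge(1-o(1))\log(n/k)$ and $hX\ge h\log(k/h)+\Delta$. Use Lemma~\ref{lem:ddup} with
\[
j=\big\lceil\max\{\sqrt{hk},\ k/\log(n/k)\}\big\rceil.
\]
Then $j=o(k)$, $j/h\to\infty$ and $\log(en/j)\sim\log(n/k)$. The first term of the lemma is at most
\[
\exp\big(j\log(en/j)-(1-o(1))mj/(ek)\big)\le e^{-\eta jX/2}\le\delta/2.
\]
The second is at most
\[
\exp\big(h\log(ek/h)-(1+\eta/2)hX\big)\le e^{-\Delta+h-\eta hX/2}\le\delta/2.
\]

\emph{Achievability for $d/k\to\alpha$.} Take $\eta<\alpha$ and $\gamma=1-\alpha+\eta$. Use $\cB(1/(\gamma k))$ on the first $\lceil\gamma n\rceil$ items only. The other items occur in no pool, so they obstruct no certification. By Hoeffding's inequality for sampling without replacement, the tested items include $\gamma k+O(\sqrt{k(\Delta+1)})=\gamma k+o(k)$ defectives, except with probability $\delta/2$. Apply the previous paragraph to the tested items, with failure probability $\delta/2$ and with $h$ replaced by $\lceil\max\{\Delta,k/\log(n/k)\}\rceil=o(k)$. For these parameters, the first term in~\eqref{eq:dd} dominates. So $(1+2\eta)e\gamma k\log(n/k)$ tests give $D\le(\alpha-\eta+o(1))k\le d$ with probability at least $1-\delta$. As $\eta$ is arbitrary, the upper bound follows.

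\emph{Converse, first term.} Let $m=\lfloor(1-\eta)e(k-d)\log(n/k)\rfloor$ and $s=(1+\eta)/(e(k-d))$. The bound in Lemma~\ref{lem:ddlow} is
\[
O\big(k\log(n/k)\big)\,(n/k)^{-\eta^2+o(1)}=o(k).
\]
So with probability $1-o(1)$, only $o(k)$ items with $\sigma_x(\cK)\le s$ are certified. A regular set has at most $\xi k+(1/e+\xi)/s=(k-d)/(1+\eta)+o(k)$ other items. Since $k-d=\Omega(k)$, we obtain $\PP(D>d)\to1$.

\emph{Converse, second term.} We may assume $h=o(k)$, so that $\ell:=\log(k/h)\to\infty$. Let $W_t$ count the masked items of $\cK$ after $t$ pools, and put $P_t=\PP(W_t\ge h)$. Masked items are never certified, so it suffices to show $P_m>\delta$ for $m=\lfloor(1-\eta)ek(\ell+\Delta/h)\rfloor$. Given $\cK$, distinct items $x,y$ are both masked with probability $(1-\sigma_x-\sigma_y)^t\le(1-\sigma_x)^t(1-\sigma_y)^t$. Hence,
\begin{equation}\label{eq:var}
\operatorname{Var}(W_t\mid\cK)\le\EE[W_t\mid\cK]=\sum_{x\in\cK}(1-\sigma_x(\cK))^t.
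\end{equation}
Take $t=\lfloor(1-\eta/2)ek\ell\rfloor$. For regular $\cK$, Jensen's inequality on $K_0$ shows that this mean is at least $ke^{-(1-\eta/2+o(1))\ell}=he^{(\eta/2-o(1))\ell}$. So $P_t\to1$ by Chebyshev's inequality, which settles the case $m\le t$.

If $m>t$, apply Lemma~\ref{lem:line} to the families $\{A:A\cap K=\{x\}\text{ for some }x\in I\}$, indexed by the $h$-sets $I\subseteq K$. With $\Lambda=h(\ell+1)\ge\log\binom kh$, it gives
\[
\Lambda+\log\frac1{P_m}\le(1+o(1))\frac mt\,h\ell\le\frac{1-\eta+o(1)}{1-\eta/2}(h\ell+\Delta)<\Lambda+\Delta.
\]
Thus $P_m>\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
As in~\cite{Ald}, we look for a hidden item and a masked item together. We may assume $m\le T^*$. Taking $r=1/e$ shows that $T^*\le(\max\{\beta,1-\beta\}+o(1))ek\log n$. Theorem~\ref{thm:coma}, applied with $g=0$ and each fixed $\delta<1$, then gives $\PP(G\ge1)\to1$.

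For a fixed pool $A$, let $r_A=\PP(A\cap\cK=\emptyset)$, and put $r=\EE_{A\sim\cD}\,r_A$. Fano's inequality and the concavity of $H$ give
\[
(1-o(1))k\log(n/k)\le m\,\EE H(r_A)\le mH(r).
\]
Since $m=O(k\log n)$, this also keeps $r$ bounded away from $0$ and $1$.

Uniformly in $A$, we have $\PP(|A\cap\cK|=1)\le r_A\log(1/r_A)+o(1)$. Indeed, if $z=k|A|/n$ is bounded, then $r_A=e^{-z}+o(1)$ and~\eqref{eq:one} bounds the left side by $ze^{-z}+o(1)$. If $z\to\infty$, the left side tends to zero. By concavity, $\EE\sum_{x\in\cK}\sigma_x(\cK)\le r\log(1/r)+o(1)$. By Markov's inequality, the sum is at most $(1+\eta)r\log(1/r)$ with probability bounded away from zero.

Suppose that $m\le(1-\eta)k\log k/(r\log(1/r))$. For the sets $\cK$ just described, the mean in~\eqref{eq:var} at $t=m$ is at least $k^{\eta^2-o(1)}$ by Jensen's inequality. So with probability bounded away from zero, there are both a masked item $x$ and a hidden item $y$. Then $(\cK\setminus\{x\})\cup\{y\}$ produces the same outcomes as $\cK$. The posterior is uniform on the consistent $k$-sets, so any decoder errs with conditional probability at least $1/2$ whenever there are two or more. This contradicts the hypothesis. Hence $m$ is asymptotically at least both terms in the definition of $T^*$, for the same $r$.
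\end{proof}

\section{Numerical Results}

Table~\ref{tab} evaluates the limiting formulas for CoMa when $(g+1)/k\to\rho_0$. The second and third columns give the number of tests at fixed $\delta$, in units of $kL$. The last column gives the value of $\Delta/(kL)$ beyond which the bound of~\cite{BM} is first-order optimal. The entries are asymptotic constants, not simulation results.

\begin{table}[h]
\centering
\caption{Leading Constants for CoMa}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho_0$ & Bound of \cite{BM}, $\rho_0/E(\rho_0)$ & Optimum over all $\cD$ & Saving & $\psi(\rho_0)$\\
\hline
$\to0$ & 2.72 & 2.72 & 0\% & 0\\
$1/2$ & 3.12 & 2.72 & 13\% & 0.068\\
$1$ & 3.48 & 2.72 & 22\% & 0.245\\
$2$ & 4.12 & 2.72 & 34\% & 0.828\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

We determined how much can be gained by choosing the data distribution in PAC group testing. For CoMa, to first order, the only choice that matters is the pool size, and Theorem~\ref{thm:coma} specifies it for every tolerance and confidence. For DD, in the range of Theorem~\ref{thm:dd}, the only further useful choice is to leave items untested. In particular, the saving of about $23\%$ that near-constant column weights give these decoders~\cite{JAS} cannot be reproduced by any i.i.d.\ sampling of pools.

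Our optimality statements are asymptotic, and they do not assert that Bernoulli pools are exactly optimal at a given $n$. Theorem~\ref{thm:dd} leaves open the case in which both $d$ and $\log(1/\delta)$ are $\Omega(k)$, and the case $d=k-o(k)$. It would also be of interest to find the best test distribution when the outcomes are noisy.

\begin{thebibliography}{99}
\bibitem{Dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{Chan} C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, ``Non-adaptive group testing: Explicit bounds and novel algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ABJ} M. Aldridge, L. Baldassini, and O. Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{BM} S. Bharadwaja H. and C. R. Murthy, ``A probably approximately correct analysis of group testing algorithms,'' arXiv:2412.00466, 2024.
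\bibitem{Ald} M. Aldridge, ``The capacity of Bernoulli nonadaptive group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{SC16} J. Scarlett and V. Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\bibitem{Ald2} M. Aldridge, ``On the optimality of some group testing algorithms,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{SJ} J. Scarlett and O. Johnson, ``Noisy non-adaptive group testing: A (near-)definite defectives approach,'' arXiv:1808.09143, 2018.
\bibitem{YDJ} L. Yu, F. Daly, and O. Johnson, ``A negative binomial approximation in group testing,'' arXiv:2203.07803, 2022.
\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, ``Almost disjunctive list-decoding codes,'' arXiv:1407.2482, 2014.
\bibitem{NZ} J. Noonan and A. Zhigljavsky, ``Random and quasi-random designs in group testing,'' arXiv:2101.06130, 2021.
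\bibitem{CGHL} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' in \emph{Proc. COLT}, 2020.
\bibitem{MS} D. McMorrow and J. Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374, 2025.
\bibitem{JAS} O. Johnson, M. Aldridge, and J. Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{BS} D. Berend and T. Sher, ``On a conjecture on uniform group drawings in the coupon collector problem,'' arXiv:2509.17201, 2025.
\bibitem{ZS} N. I. Zderzhikov and D. A. Shabanov, ``Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings,'' arXiv:2611.38970, 2026.
\bibitem{MT} M. M\'ezard and C. Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
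\bibitem{Wyner} A. D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{Gallager} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, 1965.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' \emph{Inform. Control}, vol. 10, 1967.
\bibitem{SC17} J. Scarlett and V. Cevher, ``How little does non-exact recovery help in group testing?'' in \emph{Proc. IEEE ICASSP}, 2017.
\bibitem{Chen} L. H. Y. Chen, ``Poisson approximation for dependent trials,'' \emph{Ann. Probab.}, vol. 3, 1975.
\end{thebibliography}

\end{document}
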